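\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{proposition}[prop]{Proposition}
\newtheorem{example}[prop]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sW}{\mathsf W}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sK}{\mathsf K}

\begin{document}

\title[Sharp Limits for Stationarity Tests]{When Non-stationarity Becomes a Path Property: Sharp Limits for Time Series Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stationarity is defined by comparing the laws of shifted windows, whereas a test for stationarity sees a single path. We determine how much non-stationarity of the first kind is needed to produce evidence of the second kind. For a law $Q$ on $\R^n$, let $\delta_k$ be the total variation distance between the laws of the first and the last $n-k$ observations, and let $S=\sum_k\delta_k/k$. With no assumption on $Q$, we construct a stationary law $P$ such that $E_Q\log^+(dQ/dP)\le 54S$. Hence every stationarity test of size $\alpha$ and power $\beta$ satisfies $\beta\log(\beta/\alpha)\le 54S$. This is sharp up to constants for every concave profile of discrepancies. In particular, a series whose windows all agree in law to within $\epsilon_n$ can be consistently detectable from one path if and only if $\epsilon_n\log n\to\infty$. In continuous time, a Dini condition on the discrepancies is exactly what forces a process to have all the almost sure path properties of stationary processes.
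\end{abstract}

\maketitle

\section{Motivation}

Tests for stationarity come in many forms. Some examine partial sums \citep{kpss:1992}, some compare local spectra \citep{priestley:rao:1969}, and some track quantiles \citep{busetti:harvey:2010}. All of them must decide from one path a question that is posed about a distribution. \cite{shen:wirjanto:2015} asked what such tests have in common, and which features of a path are really responsible for a rejection. They defined the size of a test as its largest rejection probability over all stationary processes, and introduced a set $A$ of paths which carries every stationary law. They then proved that a well-behaved test of size $\alpha$, applied in a moving window to a path in $A$, rejects with limiting frequency at most $\alpha$.

This leaves open what a test is able to detect. Indeed, the moving window bound holds for every path, whether or not it lies in $A$: repeat a long initial segment periodically, choose the phase uniformly, and apply the definition of size. To understand tests at a finite sample size, we have to study their power.

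The natural guess comes from the definition of stationarity. For a series $X_0,\dots,X_{n-1}$ with law $Q$, let $\delta_k$ be the total variation distance between the laws of
$$
(X_0,\dots,X_{n-k-1})\qquad\text{and}\qquad(X_k,\dots,X_{n-1}).
$$
If all the $\delta_k$ are small, then no event changes its probability appreciably when it is moved within the sample. One would expect the paths of such a series to pass every test. The following examples suggest that the matter is more delicate. The assertions in the second and third are verified in Section 4.

\begin{example}
Let $Q$ be concentrated on one path with $n$ distinct values, so that $\delta_k=1$ for all $k<n$. The test which rejects only this path has size $1/n$. No non-empty critical region has a smaller size, since any path can be repeated periodically.
\end{example}

\begin{example}\label{ex:ramp}
Let $X_t=U+t$, where $U$ is uniform on $\{1,\dots,N\}$. Then $\delta_k=\min(k/N,1)$. The test which rejects the $N$ possible paths has size at most $N/(N+n-1)$. Thus a small value of $\delta_1$ alone does not prevent detection.
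\end{example}

\begin{example}\label{ex:hidden}
Let $m<\ell<n$. Take $n-\ell$ fair coin tosses and continue them by the rule $X_{t+n-\ell}=X_t$, except that the bit is flipped at one time $t=U$, chosen uniformly among the first $m$. A test of size about $m/\ell$ always rejects this series. However, $\delta_k\le k/m$ for all $k$, and $\delta_k=0$ for $k\geq\ell$. If the scale $m$ is itself chosen at random, with $\ell/m$ fixed, then all the $\delta_k$ become small while detection remains as easy as before.
\end{example}

So a series can be nearly stationary at every lag and still be exposed by almost every one of its paths. Our goal is to find the exact extent of this phenomenon. The answer is expressed by the single number
$$
S(Q)=\sum_{k=1}^{n-1}\frac{\delta_k}{k}.
$$
We prove that a test which rejects $Q$ with probability one has size at least $e^{-54S(Q)}$, with a corresponding bound at every power. Conversely, for every concave profile $\omega_k$ there is a law with $\delta_k\le\omega_k$ which is always rejected by a test of size at most $32\cdot2^{-\frac12\sum_k\omega_k/k}$. Thus if all windows agree in law to within $\epsilon$, the smallest size at which certain rejection is possible lies between constant multiples of $n^{-54\epsilon}$ and $n^{-\epsilon/2}$. The critical tolerance is $1/\log n$. No mixing, moment or Markov assumption is made, on the null or on the alternative.

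The closest earlier results concern exact stationarity. It is classical that a law on $\R^n$ with $\delta_1=0$ extends to a stationary process. See \cite{pivato:2001}, \cite{cghu:2012} and \cite{gkls:2017} for this extension problem and its much harder analogue for random fields. On a finite alphabet, one regards $Q$ as a flow on the graph whose vertices are the words of length $n-1$, and stationarity says that the flow is balanced. Repairing an unbalanced flow directly gives $Q\le(1+(n-1)\delta_1)P$ for a stationary $P$. This rules out detection only for tolerances of order $1/n$, and we know of no better general bound in the literature. Restrictions on particular path statistics which hold under all stationary laws were found by \cite{samorodnitsky:shen:2013}. For infinite paths, \cite{hochman:2015} describes the ways in which visit frequencies can witness the absence of a stationary law. \cite{ryabko:2019} surveys what can be inferred when stationarity is assumed rather than tested.

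Section 2 fixes the notation. In Section 3 we prove the main theorem, which covers an arbitrary law by a stationary one. Section 4 derives the consequences for tests, proves that they are sharp, and treats continuous time.

\section{Basic Set-up}

Fix $n\geq2$. We call a finite sequence a \textbf{word}. Let $L$ and $R$ be the maps which delete the first and the last letter of a word, respectively, and which fix the empty word. They commute, and they act on signed measures by push-forward. For a law $Q$ on words of length $n$ and $k\geq1$, put
$$
\sigma_k=L^kQ-R^kQ .
$$
The positive and negative parts $\sigma_k^+$ and $\sigma_k^-$ both have mass $\delta_k=\delta_k(Q)$. For $k\geq n$ we have $\sigma_k=0$ and $\delta_k=0$. We will use the identity
\begin{equation}\label{eq:cocycle}
\sigma_{a+b}=L^b\sigma_a+R^a\sigma_b,\qquad a,b\geq1 .
\end{equation}

Let $\mathcal P_0$ be the set of laws of $(X_0,\dots,X_{n-1})$, where $\{X_t\}_{t\in\Z}$ ranges over all strictly stationary real processes. A \textbf{test} is a Borel function $T:\R^n\to[0,1]$, giving the probability of rejection. Its \textbf{size} and its \textbf{power} against $Q$ are
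$$
\alpha=\sup_{P\in\mathcal P_0}\int T\,dP,\qquad \beta=\int T\,dQ .
$$

We measure how well $P$ covers $Q$ by
$$
D(Q,P)=\int\log^+\frac{dQ}{dP}\,dQ,
$$
with $D(Q,P)=\infty$ unless $Q\ll P$. Logarithms are natural. This quantity dominates both the relative entropy and the total variation distance. It is the $f$-divergence of the convex function $f(t)=t\log^+t$. We will use the standard fact that, on a compact metric space, an $f$-divergence is jointly lower semicontinuous under weak convergence \citep{liese:vajda:1987}.

\section{Coverage of an Arbitrary Law by a Stationary Process}

Our main result says that the paths of any time series are paths of a stationary process, at a cost in log-likelihood which is controlled by $S(Q)$.

\begin{theorem}\label{t:main}
For every $n\geq2$ and every probability law $Q$ on $\R^n$, there exists $P\in\mathcal P_0$ such that
$$
\int\log^+\frac{dQ}{dP}\,dQ\ \le\ 54\sum_{k=1}^{n-1}\frac{\delta_k(Q)}{k}.
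$$
\end{theorem}

The proof uses a Markov chain which writes on an infinite tape. The chain moves to the right by producing windows with law $Q$. When it meets an imbalance, it erases letters from one end or the other until it finds a way to continue. Erasing may destroy windows written earlier. The windows which are never destroyed fit together into one sequence, and $P$ is obtained from the empirical law of that sequence. The main difficulty is to show that, for most $x$, a copy of $x$ survives with probability at least $e^{-O(S)}$, even when $S$ is large and almost all copies are destroyed.

Until the last step, we assume that $Q$ is a law on $E^n$ for a finite set $E$, and we write $S=S(Q)$. Put
$$
e_k=\frac{2}{k(k+1)}\quad(k\geq1),\qquad t_k=\frac{2}{(k-1)k(k+1)}\quad(k\geq2).
$$
These weights satisfy
\begin{equation}\label{eq:weights}
e_1=1,\qquad (k-1)t_k=e_k,\qquad \sum_{j\geq q}t_j=\frac1{q(q-1)},\qquad 2\sum_{j>k}t_j=e_k .
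\end{equation}
They come from the Cartesian tree of an i.i.d.\ sequence \citep{vuillemin:1980}: $e_k$ is the probability that two terms at distance $k$ both exceed all the terms between them. Only \eqref{eq:weights} will be needed.

Since $\sigma_k^+\le L^kQ$ and $\sigma_k^-\le R^kQ$, the measures
$$
Q_k^+(x)=Q(x)\frac{\sigma_k^+(L^kx)}{(L^kQ)(L^kx)},\qquad
Q_k^-(x)=Q(x)\frac{\sigma_k^-(R^kx)}{(R^kQ)(R^kx)},
$$
with $0/0=0$, satisfy $Q_k^\pm\le Q$, $L^kQ_k^+=\sigma_k^+$ and $R^kQ_k^-=\sigma_k^-$.

We now define a network with three kinds of nodes. For $p\in\Z$ and $x\in E^n$ there is a \textbf{window} $\sW(p,x)$. For integers $p<q$ and each word $w$ of length $(n-q+p)^+$ there are a \textbf{junction} $\sJ(p,q,w)$ and a \textbf{port} $\sK(p,q,w)$. We set $q=p$ for a window, so that every node has two indices $p\le q$. We regard the word of a node as written on the sites $\{i\in\Z:q\le i<p+n\}$.

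The flow $\phi$ on this network is given by the following list. A negative amount means that the arc is reversed.
\begin{enumerate}
\item[(F1)] The amount $Q(x)$ flows along each of the two arcs
$$\sJ(p-1,p,Rx)\to\sW(p,x)\to\sJ(p,p+1,Lx).$$
\item[(F2)] The amount $e_{q-p}\,\sigma_{q-p}(w)$ flows along $\sJ(p,q,w)\to\sK(p,q,w)$.
\item[(F3)] For $p<r<q$,
\begin{align*}
t_{q-p}\,\sigma_{r-p}(w)&\quad\text{flows along}\quad\sK(p,r,w)\to\sJ(p,q,L^{q-r}w),\\
t_{q-p}\,\sigma_{q-r}(w)&\quad\text{flows along}\quad\sK(r,q,w)\to\sJ(p,q,R^{r-p}w).
\end{align*}
\item[(F4)] The amount $e_kQ_k^+(x)$ flows in each direction between $\sW(p,x)$ and $\sK(p,p+k,L^kx)$. The amount $e_kQ_k^-(x)$ flows in each direction between $\sW(p,x)$ and $\sK(p-k,p,R^kx)$.
\end{enumerate}
Nodes which carry no flow are discarded. Observe that the words of adjacent nodes agree on their common sites. A port is called positive or negative according to the sign of $\sigma_{q-p}(w)$. Write $\phi(v,v')\geq0$ for the flow from $v$ to $v'$, and $\phi(v)$ for the total flow out of $v$. Our Markov chain has transition probabilities
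$$
\Pi(v,v')=\phi(v,v')/\phi(v).
$$
Everything is invariant under translation of the indices. The \textbf{type} of a node or an arc is its class modulo translation.

\begin{lemma}\label{l:drift}
The flow $\phi$ is conserved at every node. The chain of types splits into finitely many positive recurrent classes. For such a class, let $Z$ be the sum of $\phi(v)$ over its types and let $m$ be the $Q$-mass of its windows. Then $m>0$, and the index $p$ after $N$ steps is $(m/Z+o(1))N$ almost surely.
\end{lemma}

\begin{proof}
Conservation is clear at windows, and (F4) does not affect it. A junction with $q-p=1$ receives the net amount $\sigma_1(w)$ through (F1). A junction with $q-p=k\geq2$ receives the net amount $(k-1)t_k\sigma_k(w)$ through (F3), by \eqref{eq:cocycle}. In both cases this equals the amount $e_k\sigma_k(w)$ which it sends through (F2). The port passes this on through (F3), because $2\sum_{j>k}t_j=e_k$.

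Ports exist only for $q-p<n$, so windows and ports have finitely many types. Since $\sum_kkt_k<\infty$, the invariant measure $\phi(v)$ on types is finite. For the same reason, both $q-p$ and the increments of the indices are integrable in the stationary chain. Thus all types are positive recurrent. Every port is adjacent to a window, and every junction is adjacent to a port or a window. Hence every class contains a window.

Consider the mean increment of the midpoint $(p+q)/2$ in a class. The two arcs in (F1) each move it by $1/2$, and (F2) does not move it. For a given type of port and a given value of $q-p$ at the junction, the two arcs in (F3) carry equal flows and move it by opposite amounts. The arcs in (F4) also cancel in pairs. So the mean increment is $m/Z$. The ergodic theorem for the chain of arc types gives the result for the midpoint, and also shows that $q-p=o(N)$.
\end{proof}

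Let $h(x)$ be the probability that the chain started at $\sW(0,x)$ has $p\geq0$ at all times. Let $h^*(x)$ be the probability that the time-reversed chain, started at the same node, has $q\le0$ at all times. The next lemma uses an analogue of the cut times of a random walk \citep{erdos:taylor:1960}.

\begin{lemma}\label{l:tape}
There is a stationary $E$-valued process whose law $P$ on $E^n$ satisfies
$$
P(x)\geq Q(x)h(x)h^*(x),\qquad x\in E^n .
$$
\end{lemma}

\begin{proof}
Fix a class, and run the chain for all times in $\Z$ with a stationary sequence of arc types. Call a visit to $\sW(p_0,x)$ \textbf{clean} if all later nodes have $p\geq p_0$ and all earlier nodes have $q\le p_0$. By the Markov property and the ergodic theorem, clean visits with word $x$ have time density $Q(x)h(x)h^*(x)/Z$, for every $x$ in the class.

Consider a clean visit with index $p_1$ and a later one with index $p_2$. Every node visited between them has $p\geq p_1$ and $q\le p_2$. At least one of these nodes is not a window, so $p_1<p_2$. Moreover, each of these nodes contains all the sites $i$ with $p_2\le i<p_1+n$, and so the letters on those sites do not change. Hence the two windows agree on their overlap. It follows that a single sequence $y\in E^{\Z}$ contains the words of all the clean visits, at their respective and distinct positions.

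By Lemma \ref{l:drift}, the windows visited during the first $N$ steps have positions in an interval of length $(m/Z+o(1))N$. Average the shifts of $y$ over this interval and take a weak limit point. The limit is stationary, and it gives each $x$ in the class probability at least $Q(x)h(x)h^*(x)/m$. Mixing these laws over the classes, with weights $m$, proves the lemma.
\end{proof}

It remains to estimate the survival probability $h$.

\begin{lemma}\label{l:survival}
We have $\sum_xQ(x)\log(1/h(x))\le27S$.
\end{lemma}

We will compare $\phi$ with a second flow which never enters $\{p<0\}$. The comparison is a change of measure of the kind used for large deviation lower bounds \citep{donsker:varadhan:1975}. The usual relative entropy estimate would lose a factor $\log k$ at lag $k$. We avoid this loss by using the monotonicity of the survival probability in the starting position. The arcs (F4) were included to control the resulting error.

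\begin{proof}
Fix $0<\eta<1$. For each node $v$, put
$$
g(v)=\eta+(1-\eta)\Pr\nolimits_v(p\geq0\text{ at all times}),\qquad H(v)=-\log g(v).
$$
Then $g=\eta$ on $\{p<0\}$, and $g$ is harmonic on $\{p\geq0\}$. Thus the ratios $z(v,v')=g(v')/g(v)$ satisfy
\begin{equation}\label{eq:harmonic}
\sum_{v'}\Pi(v,v')z(v,v')=1\qquad\text{whenever }p(v)\geq0 .
\end{equation}
If $v^-$ denotes the translate of $v$ by $-1$, then $H(v^-)\geq H(v)$.

The function $H$ is bounded and non-negative, and $H(v)\to0$ uniformly as $p(v)\to\infty$. For windows and ports the last assertion follows from Lemma \ref{l:drift}, as they have finitely many types. It extends to junctions because a step from a junction leads to a window or a port and does not decrease $p$. Put
$$
\Gamma(p)=\sum_xQ(x)H(\sW(p,x)),\qquad\Gamma=\Gamma(0).
$$
It suffices to prove $\Gamma\le27S$, since we can then let $\eta\downarrow0$.

\medskip
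\textit{Step 1: a flow confined to $\{p\geq0\}$.} Define $\psi$ from $\phi$ as follows. Delete all arcs incident to a node with $p<0$. Delete the arcs (F4) incident to a port with $p=0$. Finally, multiply the flow on every arc incident to a junction $\sJ(0,q,w)$ by $(q+1)/2$. On these last arcs, $e_q$ becomes $1/q$ and $t_q$ becomes $1/(q(q-1))$.

The flow $\psi$ is still conserved at junctions. It is conserved at ports $\sK(0,k,w)$ because $\sum_{q>k}1/(q(q-1))=1/k$. At a port $\sK(p,q,w)$ with $p\geq1$, the arcs (F3) joining it to junctions with first index at most $0$ had total weight $\sum_{j\geq q}t_j$. They have been replaced by one arc of the same weight, so $\psi$ is conserved there too. It is conserved at windows with $p\geq1$, and it has a source of strength $Q(x)$ at $\sW(0,x)$.

For $p(v)\geq0$ let
$$
I(v)=\sum_{v'}\psi(v,v')\log z(v,v')=\sum_{v'}\psi(v,v')\big(H(v)-H(v')\big).
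$$
Let $\mathcal V_N$ be the finite set of nodes with $0\le p\le q\le N$. Multiply the net outflow at $v$ by $H(v)$ and sum over $\mathcal V_N$. Since $H\geq0$, we obtain
$$
\Gamma\le\sum_{v\in\mathcal V_N}I(v)+\sum_{v\in\mathcal V_N,\ v'\notin\mathcal V_N}\psi(v,v')H(v').
$$
An arc leaving $\mathcal V_N$ starts either at a window with $p>N-n$, or at a port, in which case it is an arc of the first kind in (F3). By \eqref{eq:weights}, the flow leaving $\mathcal V_N$ towards nodes with $p=N-j$ is $O((1+j)^{-2})$ for $0\le j<N$, and $O(1/N)$ for $j=N$. The constants depend only on $n$. As $H$ is bounded and tends to $0$ uniformly when $p\to\infty$, it follows that
\begin{equation}\label{eq:green}
\Gamma\le\liminf_{N\to\infty}\sum_{v\in\mathcal V_N}I(v).
\end{equation}

\medskip
\textit{Step 2: the contributions of the nodes.} Let $\gamma(z)=z-1-\log z\geq0$. Suppose that $\psi=\phi$ on a set $\mathcal U$ of arcs out of $v$. By \eqref{eq:harmonic},
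\begin{equation}\label{eq:kept}
\sum_{\mathcal U}\psi\log z\ \le\ \sum_{\mathcal U^c}\phi-\sum_{\mathcal U}\phi\,\gamma(z),
\end{equation}
where $\mathcal U^c$ consists of the other arcs out of $v$. We will retain the terms $\phi\,\gamma(z)$ only for the arcs (F4) at positive ports with $p\geq1$. Their sum is
$$
\Delta=\sum_{k\geq1}\sum_{p\geq1}\Delta_k(p),\qquad
\Delta_k(p)=e_k\sum_xQ_k^+(x)\big(\gamma(z_{k,p,x})+\gamma(1/z_{k,p,x})\big),
$$
where $z_{k,p,x}$ is the ratio $z$ for the arc $\sK(p,p+k,L^kx)\to\sW(p,x)$.

We also need the probability distribution $\rho_k(q)=k/(q(q-1))$ on $\{q>k\}$. It is the law of $q=\lceil k/U\rceil$ for $U$ uniform on $(0,1)$. In this representation $q/k\le2/U$ and $q/(q-k)\le1/(1-U)$. Therefore
\begin{equation}\label{eq:rho}
\sum_q\rho_k(q)\log\frac qk\le1+\log2,\qquad\sum_q\rho_k(q)\log\frac q{q-k}\le1 .
\end{equation}
There are four cases.

(a) \textit{Junctions, and negative ports with $p\geq1$.} On the arcs out of such a node, $\psi$ is proportional to $\phi$. So $I(v)\le0$, by \eqref{eq:harmonic} and Jensen's inequality.

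(b) \textit{Windows.} The only changes are the deleted arcs (F4). For lag $k$, these lead to the positive ports with indices $(0,k)$, and to the negative ports with indices $(p-k,p)$, $0\le p\le k$. Their total flow is $(k+2)e_k\delta_k\le3\delta_k/k$. By \eqref{eq:kept}, the windows contribute at most $3S$, less their share of $\Delta$.

(c) \textit{Ports with $p=0$.} For indices $(0,k)$, the total $\psi$-flow out of the ports of each sign is $\delta_k/k$. A negative port has just one outgoing $\psi$-arc. This arc has $\Pi=1/2$, and so $z\le2$. A positive port sends the fraction $\rho_k(q)$ of its $\psi$-flow to a junction with indices $(0,q)$, along an arc with $\Pi=t_q/(2e_k)$. By \eqref{eq:harmonic} and Jensen's inequality,
$$
\sum_q\rho_k(q)\log z\le\sum_q\rho_k(q)\log\frac{\rho_k(q)}{t_q/(2e_k)}
=\sum_q\rho_k(q)\log\frac{2(q+1)}{k+1}\le1+2\log2 .
$$
So these ports contribute at most $(1+3\log2)S$.

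(d) \textit{Positive ports with $p\geq1$.} Let $v=\sK(p,q,w)$, $k=q-p$, and $v_0=\sJ(0,q,R^pw)$. The arcs out of $v$ which have been changed had total $\phi$-flow $\sigma_k^+(w)/(q(q-1))$, and this is also $\psi(v,v_0)$. By \eqref{eq:kept}, $I(v)$ is at most
\begin{equation}\label{eq:entry}
\frac{\sigma_k^+(w)}{q(q-1)}\big(1+\log z(v,v_0)\big),
\end{equation}
less the share of $v$ in $\Delta$.

We bound $z(v,v_0)$ in terms of $u(v)=H(v^-)-H(v)\geq0$. The function $g$ is harmonic at both $v$ and $v^-$, and it is monotone under translation. Also $g(v_0^-)=\eta\le g(v)$. Hence
$$
g(v)-g(v^-)=\sum_{v'}\Pi(v,v')\big(g(v')-g(v'^-)\big)\geq\Pi(v,v_0)\big(g(v_0)-g(v)\big).
$$
Divide by $g(v)$, and use $1-e^{-u}\le u$ and $1/\Pi(v,v_0)=2e_k/t_q\le2q^3/k^2$. This gives
$$
z(v,v_0)\le1+\frac{2q^3}{k^2}u(v)\le\frac{4q^3}{pk^2}\Big(1+\frac{p\,u(v)}2\Big),
$$
and therefore
$$
\log z(v,v_0)\le\log4+2\log\frac qk+\log\frac q{q-k}+\frac{p\,u(v)}2 .
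$$
Insert this in \eqref{eq:entry} and sum, using \eqref{eq:rho}. The result is at most $(4+4\log2)S+V/2$, where
$$
V=\sum_{k<n}\sum_{p\geq1}a_k(p)\big(F_k(p-1)-F_k(p)\big),
$$
$$
a_k(p)=\frac p{(p+k)(p+k-1)},\qquad F_k(p)=\sum_w\sigma_k^+(w)H(\sK(p,p+k,w)).
$$
The quantity $V$ is finite, since $a_k\le1$ and each $F_k$ is bounded and non-increasing.

In every case we have bounded $I(v)$ by a non-negative term minus its share of $\Delta$. As $8+7\log2<13$, inequality \eqref{eq:green} yields
\begin{equation}\label{eq:first}
\Gamma+\Delta\le13S+V/2 .
\end{equation}
In particular, $\Delta$ is finite.

\medskip
\textit{Step 3: absorbing $V$.} We compare the ports with their neighbouring windows. Put
$$
G_k(p)=\sum_xQ_k^+(x)H(\sW(p,x)),\qquad d_k(p)=F_k(p)-G_k(p).
$$
Since $Q_k^+\le Q$ and $H$ is monotone, $G_k(p-1)-G_k(p)\le\Gamma(p-1)-\Gamma(p)$. Moreover, $\sum_{k\geq1}a_k(p)=1$ for every $p\geq1$. So the part of $V$ coming from the $G_k$ is at most $\Gamma$. Summing the remainder by parts, we get
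\begin{equation}\label{eq:parts}
V\le\Gamma+\sum_{k<n}\Big[\frac{d_k(0)}{k(k+1)}+\sum_{p\geq1}\big(a_k(p+1)-a_k(p)\big)d_k(p)\Big].
\end{equation}

Because $L^kQ_k^+=\sigma_k^+$, we have $d_k(p)=\sum_xQ_k^+(x)\log z_{k,p,x}$ for all $p\geq0$. From a positive port, the chain takes an arc (F4) with total probability $1/2$. Thus \eqref{eq:harmonic} and Jensen's inequality give $d_k(0)\le\delta_k\log2$. For $p\geq1$ we use
$$
\gamma(z)+\gamma(1/z)=z+1/z-2\geq(\log z)^2\geq|\log z|-1,
$$
which gives $|d_k(p)|\le\delta_k+\Delta_k(p)/e_k$. Finally, with $q=p+k$,
$$
|a_k(p+1)-a_k(p)|=\frac{|k-1-p|}{(q-1)q(q+1)}\le\frac1{q(q+1)}\le\frac{e_k}2 .
$$
Since $\sum_{q\geq k}1/(q(q+1))=1/k$, inequality \eqref{eq:parts} becomes
$$
V\le\Gamma+S+\Delta/2 .
$$
Together with \eqref{eq:first}, this proves $\Gamma\le27S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Suppose first that the alphabet is finite. Reverse every arc, read every word backwards, and replace the indices $(p,q)$ by $(-q,-p)$. An inspection of (F1)--(F4) shows that this produces the network of the law of $(X_{n-1},\dots,X_0)$, which has the same discrepancies $\delta_k$. Hence Lemma \ref{l:survival} also holds for $h^*$. The law $P$ of Lemma \ref{l:tape} therefore satisfies
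$$
D(Q,P)\le\sum_xQ(x)\log\frac1{h(x)h^*(x)}\le54S .
$$

In general, identify $\R$ with $\mathcal C=\{0,1\}^{\mathbb N}$ by a Borel isomorphism. Applied at each time, it preserves stationarity, $D$, and the $\delta_k$. Let $Q^{(j)}$ be obtained from $Q$ by setting all but the first $j$ digits of every observation to zero. Then $Q^{(j)}\to Q$ weakly and $\delta_k(Q^{(j)})\le\delta_k(Q)$. The finite case supplies stationary laws on $\mathcal C^{\Z}$ whose $n$-dimensional marginals $P^{(j)}$ satisfy $D(Q^{(j)},P^{(j)})\le54S(Q)$. By compactness, a subsequence of these laws converges to a stationary law. Lower semicontinuity of $D$ completes the proof.
\end{proof}

\section{Results of Stationarity Tests Applied to Nearly Stationary Series}

We now turn the coverage of the previous section into a limit on all tests, and show that the limit is attained. Call $\omega_1,\dots,\omega_{n-1}\in[0,1]$ a \textbf{profile} if $\omega_k$ is non-decreasing and $\omega_k/k$ is non-increasing. This includes constants, and more generally the values of any non-decreasing concave function from $[0,n-1]$ to $[0,1]$.

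\begin{theorem}\label{t:testing}
\leavevmode
\begin{enumerate}
\item If a stationarity test has size $\alpha$ and power $\beta>\alpha$ against a law $Q$ on $\R^n$, then
$$
\beta\log\frac\beta\alpha\le54\sum_{k=1}^{n-1}\frac{\delta_k(Q)}k .
$$
\item Let $\omega$ be a profile and $\Omega=\sum_{k<n}\omega_k/k$. There is a law $Q$ on $\R^n$ with $\delta_k(Q)\le\omega_k$ for all $k<n$, and a non-randomized test with power $1$ against $Q$ and size at most $32\cdot2^{-\Omega/2}$.
\end{enumerate}
\end{theorem}

The first part applies even to a test designed with full knowledge of $Q$. The second part shows that the sum $\sum_k\delta_k/k$ has the right order for every profile. This sharpness refers to the most detectable law with the given profile. A particular law may be harder to detect: the alternating sequence $0,1,0,1,\dots$ has $S$ of order $\log n$, but has probability $1/2$ under a stationary law. We have not tried to optimize the constants.

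\begin{proof}[Proof of Theorem \ref{t:testing}]
(1) Take $P$ from Theorem \ref{t:main}, and let $a=\int T\,dP$. Then $0<a\le\alpha$. Since $f(t)=t\log^+t$ is convex and non-negative,
$$
D(Q,P)\geq\int Tf\Big(\frac{dQ}{dP}\Big)dP\geq af(\beta/a)\geq\beta\log\frac\beta\alpha .
$$

(2) If $\Omega<8$, take a stationary $Q$ and the test which always rejects. Otherwise let $r=\lfloor\Omega/2\rfloor-3\geq1$.

We first analyze Example \ref{ex:hidden}. Let $m<\ell<n$ and $d=n-\ell$. Take fair bits $B_0,\dots,B_{d-1}$ and a uniform $U\in\{0,\dots,m-1\}$, all independent, and put
$$
B_{t+d}=B_t+\mathbf 1_{\{t=U\}}\pmod 2,\qquad0\le t<\ell .
$$
Given $U$, any $d$ consecutive bits are uniformly distributed. Hence $\delta_k=0$ for $k\geq\ell$. For $k<\ell$, a window of length $n-k$ is a fixed function of its first $d$ bits and the position of the flip relative to its start. That position is $U$ for the first window and $U-k$ for the last. Hence $\delta_k\le\min(k/m,1)$.

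Next we choose the scales. Let $J=\lfloor\log_2(n-1)\rfloor$ and $b_i=\omega_{2^i}$ for $0\le i\le J$. Since $\omega_k/k$ is non-increasing, $\sum_ib_i\geq\Omega$. Put
$$
\mathcal I=\{0\le i\le J-r:\ b_{i+1}\le\tfrac32b_i\},\qquad b=\sum_{i\in\mathcal I}b_i .
$$
If $i\le J-r$ and $i\notin\mathcal I$, then $b_i\le2(b_{i+1}-b_i)$. The sum of these $b_i$ is thus at most $2$, and so $b\geq\Omega-r-2\geq r+4$.

Choose $i\in\mathcal I$ with probability $b_i/b$. Generate the bits with $m=2^i$ and $\ell=2^{i+r}$, and let $Q$ be the law of $X_t=2i+B_t$. By convexity of the total variation distance,
$$
b\,\delta_k(Q)\le\sum_{i\in\mathcal I:\ 2^i\le k<2^{i+r}}b_i+k\sum_{i\in\mathcal I:\ 2^i>k}b_i2^{-i}.
$$
The first sum has at most $r$ terms, each at most $\omega_k$. In the second, the first term is at most $\omega_k/k$, and each term is at most $3/4$ of the preceding one. Thus $\delta_k(Q)\le(r+4)\omega_k/b\le\omega_k$.

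Let the test reject exactly the paths which have positive probability under $Q$. Consider any stationary process. For $i\in\mathcal I$, with the corresponding $m$, $\ell$ and $d$, let $C_t^i$ be the event that
\begin{itemize}
\item $X_s\in\{2i,2i+1\}$ for $t\le s\le t+\ell-m$, and
\item $X_{t+d}\neq X_t$, while $X_{s+d}=X_s$ for $t<s\le t+\ell-m$.
\end{itemize}
The events $C_0^i,\dots,C_{\ell-m}^i$ are disjoint and equally likely, and each implies $X_{\ell-m}\in\{2i,2i+1\}$. Rejection implies $C_t^i$ for some $i$ and some $0\le t<m$. As $m/(\ell-m+1)\le2^{1-r}$, the probability of rejection is at most
$$
2^{1-r}\sum_{i\in\mathcal I}\Pr\big(X_0\in\{2i,2i+1\}\big)\le2^{1-r}\le32\cdot2^{-\Omega/2}.\qedhere
$$
\end{proof}

Taking a constant profile, and using $\beta-\alpha\le\beta\log(\beta/\alpha)$, we obtain the critical tolerance.

\begin{corollary}
Let $\epsilon_n\in[0,1]$, and consider laws $Q_n$ on $\R^n$ with $\max_k\delta_k(Q_n)\le\epsilon_n$. There exist such laws and stationarity tests with sizes $\alpha_n\to0$ and powers $\beta_n\to1$ if and only if $\epsilon_n\log n\to\infty$. If $\epsilon_n\log n\to0$, then $\limsup_n(\beta_n-\alpha_n)\le0$ for all such laws and all tests.
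\end{corollary}

Theorem \ref{t:testing} also has a form which mentions no alternative law. It addresses the question of \cite{shen:wirjanto:2015} about the features responsible for a rejection. However a test was designed, there is a fixed family of comparisons between the head and the tail of a path on which all the rejected paths score highly.

\begin{corollary}
Let $C\subset\R^n$ be a compact critical region of size $\alpha\in(0,1)$. There are continuous functions $f_k:\R^{n-k}\to[0,1]$ such that every $x\in C$ satisfies
$$
\sum_{k=1}^{n-1}\frac{f_k(x_k,\dots,x_{n-1})-f_k(x_0,\dots,x_{n-k-1})}k\ \geq\ \frac1{55}\log\frac1\alpha .
$$
\end{corollary}

\begin{proof}
The functions $\Phi(x)$ which can appear on the left form a convex set, and $\sup_\Phi\int\Phi\,dQ=S(Q)$. The laws on $C$ form a weakly compact convex set. By the minimax theorem \citep{sion:1958} and Theorem \ref{t:testing}(1),
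$$
\sup_\Phi\min_{x\in C}\Phi(x)=\min_{Q:\,Q(C)=1}S(Q)\geq\frac1{54}\log\frac1\alpha .\qedhere
$$
\end{proof}

If we only want to bound the difference $\beta-\alpha$, we can afford to discard some paths altogether. A much simpler argument then applies. It uses only dyadic lags and gives the best constant, but it says nothing once the sum below exceeds $1$.

\begin{proposition}
Every stationarity test of size $\alpha$ and power $\beta$ against $Q$ satisfies
$$
\beta-\alpha\le\sum_{j\geq0:\ 2^j<n}\delta_{2^j}(Q).
$$
When $n$ is a power of $2$, the right-hand side cannot be multiplied by any constant smaller than $1$.
\end{proposition}

\begin{proof}
Call a measure $\mu$ on $\R^{n+k}$ admissible if the laws $\mu'$ and $\mu''$ of its first and last $n$ coordinates are both at most $Q$. In that case $L^k(Q-\mu')-R^k(Q-\mu'')=\sigma_k$. So the two measures in this difference have a common part of mass $1-|\mu|-\delta_k$, where $|\mu|$ is the mass of $\mu$. Glue $Q-\mu'$ and $Q-\mu''$ along this common part, filling any gap arbitrarily if $k>n$, and add the result to $\mu$. This completes $\mu$ to an admissible measure of mass $1-\delta_k$.

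Let $\mu_1$ be a completion of the zero measure for $k=1$. Given $\mu_k$, the laws of its first and last windows have a common part of mass at least $1-2\delta_k$. Glue two copies of $\mu_k$ along it, so that each copy loses mass at most $\delta_k$. Complete the result to obtain $\mu_{2k}$.

Let $\mu_{k,t}$ be the law of the window starting at $t$, and let $c_k$ be the sum over $0<t<k$ of the masses of $(Q-\mu_{k,t})^+$. Then $c_1=0$ and
$$
c_{2k}\le2c_k+2(k-1)\delta_k+2\delta_k .
$$
Hence $c_k/k\le\sum_j\delta_{2^j}$ for every dyadic $k$. For $k\geq n$, the measure $\mu_k$ is a probability. Repeat a sample from it periodically, with a uniform phase. The resulting law in $\mathcal P_0$ is within total variation distance $(c_k+n+1)/(n+k)$ of $Q$. Letting $k\to\infty$ proves the inequality.

For optimality, consider Example \ref{ex:ramp} with $N\geq n$. The right-hand side equals $(n-1)/N$. In any sequence, two overlapping rejected windows belong to one arithmetic progression, and all windows between them are rejected too. So rejections occur in runs of length at most $N$, separated by at least $n-1$ acceptances. The size is therefore at most $N/(N+n-1)$, and $\beta-\alpha\geq(n-1)/(N+n-1)$. Now let $N\to\infty$.
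\end{proof}

We end with a process observed continuously on $[0,1]$. Since the constants above do not depend on $n$, the bounds turn into an exact dichotomy for almost sure properties. Here a path is a measurable function with values in $[0,1]$, identified with its modifications on null sets. With the weak-$*$ topology, the spaces of paths on $[0,1]$ and on $\R$ are compact and metrizable, and the shifts act continuously on the latter. For a process $Y$ on $[0,1]$ and $0<s<1$, let $\delta(s)$ be the total variation distance between the laws of $\{Y_t\}_{0\le t\le1-s}$ and $\{Y_{t+s}\}_{0\le t\le1-s}$.

\begin{definition}
A Borel set of paths on $[0,1]$ is \textbf{forbidden} if it has probability zero under the restriction to $[0,1]$ of every stationary process on $\R$.
\end{definition}

\begin{theorem}
Let $\omega:[0,1]\to[0,1]$ be concave and non-decreasing.
\begin{enumerate}
\item If $\int_0^1\omega(s)\,ds/s<\infty$, then the law of every process with $\delta\le\omega$ is absolutely continuous with respect to a stationary law. In particular, it gives probability zero to every forbidden set.
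\item If $\int_0^1\omega(s)\,ds/s=\infty$, then there is a process with $\delta\le\omega$ whose paths lie almost surely in a forbidden set.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $Q$ be the law of the process, and cut the path into $n=2^j$ segments of equal length. The space of segments is Borel isomorphic to $\R$, so Theorem \ref{t:main} applies. It gives a law on paths on $\R$ which is invariant under the shift by $1/n$, and whose restriction $P_n$ to $[0,1]$ satisfies
$$
D(Q,P_n)\le54\sum_{k<n}\frac{\omega(k/n)}k\le54\int_0^1\frac{\omega(s)}s\,ds .
$$
The last inequality holds because $\omega(s)/s$ is non-increasing. A weak limit point of these laws is invariant under all dyadic shifts, and hence is stationary. By lower semicontinuity, its restriction $P$ satisfies $D(Q,P)<\infty$.

(2) For each $j\geq1$, apply Theorem \ref{t:testing}(2) with sample size $n_j+1$ and profile $2^{-j}\omega(k/n_j)$. If $n_j$ is large enough, we obtain a finite-valued series $X^j_0,\dots,X^j_{n_j}$ which is always rejected by a test $T_j$ of size at most $2^{-j}$. Put
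$$
Y^j_t=X^j_{\lfloor n_jt+U_j\rfloor},\qquad0\le t\le1,
$$
where $U_j$ is uniform on $(0,1)$, and all the $X^j$ and $U_j$ are independent.

Write $n_js=k+\theta$, with $k$ an integer and $0\le\theta<1$. Shifting $Y^j$ by $s$ replaces $U_j$ by the fractional part of $U_j+\theta$, which is again uniform. It shifts $X^j$ by $k+1$ if this new phase is below $\theta$, and by $k$ otherwise. Conditioning on the phase, we see that the discrepancy of $Y^j$ at $s$ is at most
$$
(1-\theta)\delta_k(X^j)+\theta\,\delta_{k+1}(X^j)\le2^{-j}\omega(s),
$$
where $\delta_0=0$ and we have used concavity. Encode $(Y^j_t)_{j\geq1}$ as one number $Y_t\in[0,1]$ by a fixed Borel injection. By independence, $Y$ has $\delta\le\omega$.

Extend the decoding of each coordinate to a finite-valued Borel function on $[0,1]$. Given any path, decode its $j$th coordinate. Read its values at the times $i/n_j$, $0\le i\le n_j$, as upper limits of averages over shrinking neighbourhoods in $[0,1]$. For $Y$, this almost surely recovers $X^j$. For a stationary process, each fixed time is almost surely a Lebesgue point of the decoded path, so the values read form a segment of a stationary sequence. Consider the set of paths which are rejected in this way by every $T_j$. It has probability one for $Y$, and probability at most $\inf_j2^{-j}=0$ under every stationary law.
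\end{proof}

\end{document}
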